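# A Zero–One Law for Algorithms Solving Equilibrium Problems and Fixed Point Problems of Asymptotically Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the closed convex solution set of an equilibrium problem in a real Hilbert space $H$. We seek a point of $M$ fixed by $N$ asymptotically nonexpansive self-mappings of $H$. The mappings are accessible only through evaluations, and their $n$th powers are $(1+h_n)$-Lipschitz for some nonincreasing null sequence $h$ in a given class. Assume that $N\ge2$, or that $N=1$ and $M$ has empty interior. If $M$ is boundedly compact, or if one positive null sequence $\{\alpha_n\}$ satisfies $h_n/\alpha_n\to0$ throughout the class, then a deterministic algorithm converges strongly on every consistent instance. In all other cases, every randomized algorithm fails with probability one, even in the weak topology, on some consistent instance.

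## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a closed convex set $C$. A *rate* is a nonincreasing sequence $h=\{h_n\}\subset[0,\infty)$ tending to $0$. A mapping $S:H\to H$ *has rate* $h$ if

$$\|S^nx-S^ny\|\le(1+h_n)\|x-y\|,\qquad x,y\in H,\ n\ge1. \tag{1.1}$$

The mappings having some rate are the asymptotically nonexpansive mappings of Goebel and Kirk [2]. Their fixed point sets are closed and convex. A self-mapping $S$ of $C$ extends to $SP_C$ with the same rate and the same fixed points.

Given a bifunction $\phi$ and a mapping $A$, the general equilibrium problem asks for $z$ such that

$$\phi(z,y)+\langle Az,y-z\rangle\ge0\quad\text{for all }y. \tag{1.2}$$

Under the usual monotonicity and continuity assumptions, its solution set $M$ is closed and convex [3]. Conversely, every nonempty closed convex set $M$ arises in this way, with $\phi=0$ and $A=I-P_M$. For asymptotically nonexpansive mappings $S_1,\dots,S_N$, put

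$$\Omega=M\cap\operatorname{Fix}(S_1)\cap\dots\cap\operatorname{Fix}(S_N).$$

If $\Omega\ne\emptyset$ and $g$ is a contraction, there is a unique point with

$$x^*=P_\Omega\, g(x^*). \tag{1.3}$$

For $g=0$ it is the minimum-norm solution.

Extending work of Yao and Liou [4], Wangkeeree, Kamraksa, and Wangkeeree [1] proposed the composite scheme

$$x_{n+1}=\mu_nP_C\Big[\alpha_n\gamma f(x_n)+(I-\alpha_nF)S_{i(n+1)}^{p(n+1)}x_n\Big]+(1-\mu_n)u_n \tag{1.4}$$

for (1.3) with $g=I-F+\gamma f$. Here $u_n$ is a resolvent step for (1.2), the index $i(n)$ is cyclic, and $p(n)$ counts the cycles. Their hypotheses include summability of the differences of successive powers and the condition

$$h_n/\alpha_n\longrightarrow0. \tag{1.5}$$

Because of (1.5), the step sizes cannot be chosen without information about the rate.

Other methods also use such information. Schu [5] assumes a summable rate. Lim and Xu [6] tie the anchoring weights to it. The hybrid method of Kim and Xu [7] places it in the cutting half-spaces; see [8, 9] for hybrid methods with equilibrium constraints. On the other hand, the Cesàro means of a single mapping with a fixed point converge weakly whatever the rate [10]. This raises the question of which equilibrium problems make a condition like (1.5) unavoidable, for every possible method.

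To make the question precise, define a *deterministic algorithm* as follows. At step $n$ it chooses a query $q_n\in H$, receives $S_1q_n,\dots,S_Nq_n$, and outputs a point $x_n$. Queries and outputs are arbitrary functions of the answers already received. The algorithm may use complete knowledge of $M$ and $g$, and no continuity or computability is required.

A *randomized algorithm* is a family of deterministic algorithms indexed by $\omega\in[0,1)$, equipped with Lebesgue measure $\mathbb P$. We require only that $\langle q_n,b\rangle$ and $\langle x_n,b\rangle$ be measurable in $\omega$ for all $b\in H$ and all continuous $S_i$.

This model contains (1.4) and the explicit Mann, Halpern, inertial, and hybrid projection schemes, with any adaptive parameter rules. It excludes steps that need infinitely many values of a mapping, such as the convex hull step in [11].

Call a set $\mathcal H$ of rates *dominated* if one positive null sequence $\{\alpha_n\}$ satisfies (1.5) for all $h\in\mathcal H$. Call $M$ *boundedly compact* if its closed bounded subsets are compact. Assume that $N\ge2$, or that $N=1$ and $M$ has empty interior. We prove the following for families of self-mappings of $H$ with $\Omega\neq\emptyset$ and a rate in $\mathcal H$.

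(I) If $M$ is boundedly compact or $\mathcal H$ is dominated, one deterministic algorithm converges strongly to $x^*$ for every such family.

(II) Otherwise, for every randomized algorithm there is such a family on which, with probability one, the outputs do not converge weakly to any point of $\Omega$.

(III) If $M$ is not boundedly compact and all rates are allowed, a single family defeats any prescribed countable collection of algorithms.

The main work lies in (II). The offending mapping has relatively compact range and satisfies the summability hypothesis of [1].

The closest earlier results that we know are the following. Neumann [12] showed that finding a fixed point of a nonexpansive self-mapping of the unit ball of $\ell^2$ is exactly as hard as taking one limit. In (II), one limit no longer suffices. Shehu [13] showed that an unknown contraction modulus obstructs the certification of accuracy, although not convergence. Statement (II) also resembles Bakushinskii's veto for ill-posed problems [14], with the rate in place of the noise level.

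Our proof borrows hidden chains of coordinates from oracle complexity [15, 16]. It borrows finite extension and density arguments from recursion theory [17, 18]. The dominated case of (I) is a routine variant of the anchoring arguments in [6, 19].

## 2. Preliminaries

The first lemma is the well-known demiclosedness principle.

**Lemma 2.1.** *If $S$ has rate $h$, $x_n\rightharpoonup x$, and $x_n-Sx_n\to0$, then $Sx=x$.*

*Proof.* Let $r=\limsup_n\|x_n-x\|$. For each $m$ we have $x_n-S^mx_n\to0$, so
$$r^2+\|x-S^mx\|^2=\limsup_n\|x_n-S^mx\|^2\le(1+h_m)^2r^2 .$$
Thus $S^mx\to x$, and continuity gives $Sx=x$. □

**Lemma 2.2.** *A closed convex set $M_0$ that is not boundedly compact contains points $x_0$ and $x_0+cb_l$ $(l\ge1)$, where $c>0$ and $\{b_l\}$ is orthonormal.*

*Proof.* After a translation, $M_0$ contains $0$ and a weakly null sequence $\{w_i\}$ with $\|w_i\|\ge4c>0$. The projections of this sequence onto any finite-dimensional subspace tend to $0$. So we may pass to a subsequence whose Gram–Schmidt vectors
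$$\tilde w_i=w_i-\sum_{l<i}\gamma_{il}w_l$$
satisfy $|\gamma_{il}|\le2^{-l}$ and $\|\tilde w_i\|\ge3c$.

Put $x_0=\frac13\sum_l2^{-l}w_l$. Both $x_0$ and $x_0+\frac13\tilde w_i$ are combinations of the $w_l$ with nonnegative coefficients of sum at most $1$. Hence they lie in $M_0$. Take $b_i=\tilde w_i/\|\tilde w_i\|$. □

**Lemma 2.3.** *Let $M$ be closed and convex, and suppose that its boundary contains a closed convex set that is not boundedly compact. After a translation and a dilation, there are an orthonormal sequence $\{b_l\}$, with closed span $E$, and vectors $z_l\in E^\perp$, with $\|z_l\|\le17^{-l}$, such that:*

(i) *$\sum\beta_lb_l\in M$ whenever $\beta_l\ge0$ and $\sum\beta_l\le1$;*

(ii) *if $b\in E$, $\|b\|\le1$, $\tau_l\in[0,1]$, and $b+\sum\tau_lz_l\in M$, then $\tau_l\le1/4$ for every $l$.*

*Proof.* Apply Lemma 2.2 to the given subset of the boundary, and normalize so that $x_0=0$ and $c=1$. This gives (i), also for every subsequence of $\{b_l\}$.

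The point $x^\circ=\sum2^{-l-1}b_l$ lies on the boundary of $M$. Choose $y_i\notin M$ with $y_i\to x^\circ$. Let $u_i$ be the unit vector in the direction of $y_i-P_My_i$, and put
$$s_i=\sup_{x\in M}\langle u_i,x\rangle=\langle u_i,P_My_i\rangle .$$
Then
$$\tfrac12s_i+\sum_l2^{-l-1}\big(s_i-\langle u_i,b_l\rangle\big)=s_i-\langle u_i,x^\circ\rangle\longrightarrow0 .$$
All terms on the left are nonnegative. Hence $s_i\to0$, and $\langle u_i,b_l\rangle\to0$ for each $l$. Passing to a subsequence, we may assume that $u_i\rightharpoonup u$ and $\langle u,u_i\rangle\ge0$ for all $i$.

Put $\gamma_n=17^{-n}/48$. Select terms of the two sequences alternately, each far enough out, and relabel them. We obtain
$$s_n\le\gamma_n,\qquad |\langle u_n,b_l\rangle|\le2^{-l}\gamma_n\ \ (\text{all }l),\qquad \langle u_n,u_l\rangle\ge-\gamma_n\ \ (l<n).$$
Let $E$ be the closed span of the selected $b_l$, so that $\|P_Eu_n\|\le\gamma_n$. Put $z_l=17^{-l}P_{E^\perp}u_l$. Then
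$$\langle u_n,z_n\rangle\ge\tfrac12\,17^{-n},\qquad \langle u_n,z_l\rangle\ge-2\gamma_n17^{-l}\quad(l<n).$$
For a point $x=b+\sum\tau_lz_l\in M$ as in (ii), it follows that
$$\gamma_n\ge\langle u_n,x\rangle\ge-2\gamma_n+\tfrac12\tau_n17^{-n}-\tfrac1{16}17^{-n}.$$
This gives $\tau_n\le1/4$. □

We now construct the mappings used in (II), in the setting of Lemma 2.3. Let $Y$ be the closed span of the vectors $b_{2i}$, and let $Z=Y^\perp$. Put
$$\xi_j(x)=2^{j+1}\langle x,b_{2j-1}\rangle,\qquad K=\Big\{\sum_j2^{-j-1}\theta_jb_{2j-1}:0\le\theta_j\le1\Big\}.$$
Thus $K\subset Z$ is a compact cube with coordinates $\xi_j\in[0,1]$, and $\|t\|\le1/2$ on $K$. For a continuous affine map $W:Z\to Z$ with linear part $W^\circ$, write $\|W\|_*=\|W0\|+\|W^\circ\|$. Fix $\kappa=2^{-12}$.

A *chain* is a finite or infinite sequence of *links* $(a_k,W_k,e_k)$. The $e_k$ are distinct vectors among the $b_{2i}$, the maps $W_k:Z\to E^\perp$ are affine, and

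$$a_k>0,\qquad\sum_ka_k\le\frac12,\qquad\|W_k\|_*\le\frac\kappa8a_k^2 . \tag{2.1}$$

Define integers by
$$m_0=0,\qquad L_1=2,\qquad L_k=\lceil2m_{k-1}/a_{k-1}\rceil\ \ (k\ge2),\qquad m_k=m_{k-1}+L_k .$$
Then $L_k\ge2$ and $m_k\le2L_k$. Moreover, $m_k$ depends only on the links before the $k$th.

Let $[s]$ denote the point of $[0,1]$ nearest to $s$, and put $\chi(s)=\max\{1-4s^2,0\}$. For a sequence $v=(v_k)$ in $[0,1]$, with the convention $v_0=0$, define

$$(Rv)_k=\Big[v_k+\frac{2v_{k-1}-1}{L_k}\Big],\qquad y(v)=\sum_ka_k(1-v_k)e_k,\qquad U_v=I+\sum_k\chi(v_k)\big(W_k-\kappa a_k^2I\big). \tag{2.2}$$

By (2.1),

$$\|U_v-I\|_*\le\frac18,\qquad\|U_v-U_{v'}\|_*\le\frac92\kappa\sum_ka_k^2(v_k+v_k')|v_k-v_k'| . \tag{2.3}$$

For $x\in H$, define three quantities:

- $v_k(x)=[\,1-\langle x,e_k\rangle/a_k\,]$;
- $p(x)$ is the projection of $P_Zx$ onto the closed unit ball;
- $t(x)$ is the unique minimizer of $\|U_{v(x)}t-p(x)\|$ over $t\in K$.

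The mapping of the chain is

$$Sx=y\big(Rv(x)\big)+U_{Rv(x)}\,t(x). \tag{2.4}$$

We write $S_{[l]}$ for the mapping of the first $l$ links, including the case $l=0$. We say that $x$ *misses* link $k$ if $\langle x,e_k\rangle\le a_k/(2L_k)$.

Informally, $v_k$ is a timer that starts to run down only after the preceding one has. As it runs down, it tilts the cube by $W_k$ and shrinks it slightly. The shrinking compensates for the tilt in the Lipschitz estimate.

**Lemma 2.4.** *The mapping $S$ of a chain has the following properties.*

(i) *$S^mx=y(R^mv(x))+U_{R^mv(x)}t(x)$ for $m\ge1$, and $(R^mv)_k=0$ for $m\ge m_k$.*

(ii) *With $s=1-\kappa\sum a_k^2$ and $W=\sum W_k$,*
$$\operatorname{Fix}(S)=\Big\{\sum_ka_ke_k+st+Wt:\ t\in K\Big\}.$$

(iii) *$S(H)$ is relatively compact, and $\sum_{m\ge1}\sup_{x\in H}\|S^{m+1}x-S^mx\|<\infty$.*

(iv) *If $x$ misses every link $k\ge l$, then $Sx=S_{[l]}x$.*

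*Proof.* If $x=y(v)+U_vt$ with $t\in K$, then $v(x)=v$, $p(x)=U_vt$, and $t(x)=t$. This proves the formula in (i). Once $v_{k-1}$ stays at $0$, the coordinate $v_k$ reaches $0$ within $L_k$ steps and remains there. This completes (i), and (ii) follows.

The map $(v,t)\mapsto y(v)+U_vt$ is continuous on a compact product space, so $S(H)$ is relatively compact. Changing $v_k$ by $\delta$ changes this map by at most $2a_k\delta$. Under $R$, the coordinate $v_k$ moves by at most $1/L_k$ per step, during at most $m_k\le2L_k$ steps. The series in (iii) is therefore at most $4\sum a_k$.

In (iv), we have $v_k(x)\ge1-1/(2L_k)\ge3/4$ for $k\ge l$. Hence $\chi(v_k(x))=0$ for $k\ge l$, and $(Rv(x))_k=1$ for $k>l$. So the links after the $l$th contribute nothing to (2.4). □

**Lemma 2.5.** *If $m\ge\max\{1,m_l\}$, then $S^m$ is Lipschitz with constant $1+3\sum_{k>l}a_k$.*

*Proof.* Fix $x,x'\in H$. Write $v,p,t$ and $v',p',t'$ for their data, and put $w=R^mv$ and $w'=R^mv'$. Set
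$$D=\|x-x'\|,\qquad\pi=\|p-p'\|,\qquad\varepsilon^2=\sum_{k>l}a_k^2,$$
$$\eta^2=\sum_{k\le l}a_k^2(v_k-v_k')^2,\qquad\zeta^2=\sum_{k>l}a_k^2(v_k-v_k')^2,\qquad d^2=\sum_{k\le l}a_k^2v_k^2 .$$
Then $\pi^2+\eta^2+\zeta^2\le D^2$ and $\varepsilon\le1/2$. By symmetry, we may assume that $\sum_{k\le l}a_k^2(v_k')^2\le d^2$.

First, we estimate the $Y$-component. Put $\Delta_k(i)=a_k|(R^iv)_k-(R^iv')_k|$ and $\Delta_0=0$. For $k\ge2$,
$$\Delta_k(i+1)\le\Delta_k(i)+\frac{2a_k}{L_ka_{k-1}}\Delta_{k-1}(i),$$
and $\Delta_1$ is nonincreasing. Since $\Delta_{k-1}(i)=0$ for $i\ge m_{k-1}$, the definition of $L_k$ gives
$$\Delta_k(i)\le\Delta_k(0)+a_k\sup_{i'}\Delta_{k-1}(i').$$
By induction on $k$, we get $\Delta_k(i)\le2D$, and so $\Delta_k(i)\le\Delta_k(0)+2a_kD$. As $w_k=w_k'=0$ for $k\le l$,

$$\|y(w)-y(w')\|\le\zeta+2\varepsilon D\le2D. \tag{2.5}$$

From (2.3), (2.5), and the Cauchy–Schwarz inequality,

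$$\|U_v-U_{v'}\|_*\le9\kappa(d\eta+\varepsilon D),\qquad\|U_w-U_{w'}\|_*\le18\kappa\varepsilon D. \tag{2.6}$$

Next, we estimate the $Z$-component. Let $t''$ minimize $\|U_v\,\cdot-p'\|$ over $K$. Then

$$\|U_wt-U_{w'}t'\|\le\|U_w^\circ(t-t'')\|+\|U_w^\circ(t''-t')\|+\|U_w-U_{w'}\|_* . \tag{2.7}$$

The points $U_vt$ and $U_vt''$ are the projections of $p$ and $p'$ onto the convex set $U_vK$. Hence $\|U_v^\circ(t-t'')\|\le\pi$ and $\|t-t''\|\le2\pi$. Put
$$X=\sum_{k\le l}a_k^2\big(1-\chi(v_k)\big),$$
so that $d^2\le X\le1$. By (2.2),
$$U_w^\circ=(1-\kappa X)U_v^\circ+\kappa X(U_v^\circ-I)+G,\qquad\|G\|\le\tfrac18\kappa X+\tfrac98\kappa\varepsilon^2 .$$
It follows that

$$\|U_w^\circ(t-t'')\|\le\big(1-\tfrac12\kappa d^2\big)\pi+3\kappa\varepsilon D. \tag{2.8}$$

Adding the optimality conditions for $t'$ and $t''$ gives
$$\|U_v^\circ(t'-t'')\|^2\le\big\langle (U_v^\circ)^*(U_vt'-p')-(U_{v'}^\circ)^*(U_{v'}t'-p'),\ t'-t''\big\rangle .$$
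Since $\|U_vt'-p'\|\le2$, this yields
$$\tfrac{49}{64}\|t'-t''\|\le\big(2+\tfrac98\big)\|U_v-U_{v'}\|_* .$$
Therefore

$$\|U_w^\circ(t''-t')\|\le5\|U_v-U_{v'}\|_*\le45\kappa(d\eta+\varepsilon D). \tag{2.9}$$

Because $45^2\kappa<1/2$, we have $(1-\frac12\kappa d^2)^2+(45\kappa d)^2\le1$. Combining (2.6)–(2.9), we obtain
$$\|U_wt-U_{w'}t'\|\le\big(1-\tfrac12\kappa d^2\big)\pi+45\kappa d\eta+66\kappa\varepsilon D\le\sqrt{\pi^2+\eta^2}+\varepsilon D .$$
Together with (2.5) and the orthogonality of $Y$ and $Z$, this gives $\|S^mx-S^mx'\|\le(1+3\varepsilon)D$. Finally, $\varepsilon\le\sum_{k>l}a_k$. □

## 3. Main Results

**Theorem 3.1.** *Let $M\subset H$ be closed and convex, and suppose that its boundary contains a closed convex set that is not boundedly compact. For every randomized algorithm with $N=1$, there is a positive null sequence $\{\alpha_n\}$ with the following property. For every rate $h$ such that $h_n/\alpha_n\not\to0$, there is a mapping $S:H\to H$ of rate $h$ such that:*

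(i) *$\operatorname{Fix}(S)\cap M\ne\emptyset$;*

(ii) *$S(H)$ is relatively compact, and $\sum_n\sup_{x\in H}\|S^{n+1}x-S^nx\|<\infty$;*

(iii) *for almost every $\omega$, the outputs do not converge weakly to a point of $\operatorname{Fix}(S)\cap M$.*

*Proof.* The statement is invariant under translations and dilations, so we work in the setting of Lemma 2.3. For $j,l\ge1$ and $c\in\{0,1\}$, define the affine map
$$V_{j,c,l}\,t=\big(c+(1-2c)\xi_j(t)\big)z_l .$$
On $K$ it equals $|\xi_j(t)-c|\,z_l$. Also, $\|V_{j,c,l}\|_*\to0$ as $l\to\infty$.

A *list* is a sequence of pairs $(a_k,W_k)$ satisfying (2.1), with $a_k$ rational and $W_k$ in the additive group generated by the maps $V_{j,c,l}$. There are only countably many finite lists. The *mass* of a block of pairs is the sum of its $a_k$.

*Step 1. Hiding the links.* We turn each list into a chain by choosing the vectors $e_k$ recursively. Let $e_k$ be the first unused $b_{2i}$ with the following property:

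> With probability at least $1-2^{-k}$, the first $k$ queries in each of the runs against $S_{[0]},\dots,S_{[k-1]}$ miss link $k$.

Such a vector exists because, for each $\omega$, only finitely many queries are involved and $b_{2i}\rightharpoonup0$. For the mapping $S$ of an infinite list, this choice has two consequences.

(a) Fix $n$. Almost surely, for all sufficiently large $l$, the first $n$ queries against $S$ miss all links $k\ge l$. The runs against $S$ and $S_{[l]}$ then agree through step $n$.

(b) Let $n\le l$. Outside a set of measure at most $2^{-l}$, if the first $n$ queries against $S_{[l]}$ miss link $l$, then the runs against $S$ and $S_{[l]}$ agree through step $n$.

For (b), those queries also miss all links $k>l$, except with probability at most $\sum_{k>l}2^{-k}$. Now apply Lemma 2.4(iv).

For (a), the Borel–Cantelli lemma shows that, almost surely, every query in every run against a truncation $S_{[l]}$ misses all sufficiently late links. Suppose that the first $n-1$ queries against $S$ miss all links $k\ge l$, which is vacuous for $n=1$. By Lemma 2.4(iv), the first $n$ queries against $S$ are then those made against $S_{[l]}$. So they miss all sufficiently late links, and (a) follows by induction.

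*Step 2. The sequence $\{\alpha_n\}$.* Enumerate the dyadic subintervals of $[0,1)$ as $I_1,I_2,\dots$, and let $\mathbb P_j$ be $\mathbb P$ conditioned on $I_j$. A *task* is a triple $(j,c,n)$ with $j,n\ge1$ and $c\in\{0,1\}$.

Let $\sigma$ be a finite list. A nonempty finite block $\tau$ is a *witness* for $(\sigma;j,c,n)$ if $\sigma\tau$ is a list, say of length $l$, and the run against its mapping satisfies

$$\mathbb P_j\Big(q_1,\dots,q_{n'}\text{ miss link }l\ \text{ and }\ |\xi_j(x_{n'})-c|<\tfrac13\Big)>\tfrac23 \tag{3.1}$$

for some $n'$ with $n\le n'\le l$. Call $(\sigma;j,c,n)$ *open* if it has witnesses of arbitrarily small mass.

For each open quadruple and each $i\ge1$, fix a witness $\tau$ of mass at most $2^{-i}$. Append to it the pair
$$\Big(\sum_\tau a_k,\ -\sum_\tau W_k\Big),$$
which satisfies the last inequality in (2.1). The resulting block $\tau_i$ has mass at most $2^{1-i}$, and its maps $W_k$ sum to zero. Let $\mu(i)$ be the number $m_k$ at the last pair of $\sigma\tau_i$.

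There are countably many open quadruples, and hence countably many functions $\mu$. Choose integers $r_1<r_2<\cdots$ such that each of these functions satisfies $\mu(i)\le r_i$ for all large $i$. Put $\alpha_n=1/i$ for $r_i\le n<r_{i+1}$, and $\alpha_n=1$ for $n<r_1$.

Now let $h$ be a rate with $h_n/\alpha_n\not\to0$. By monotonicity, all $h_n$ are positive, and there is $\delta>0$ with $h_{r_i}\ge\delta/i$ for infinitely many $i$. Consequently, for every open quadruple,

$$h_{\mu(i)}\ge12\cdot2^{-i}\quad\text{for infinitely many }i. \tag{3.2}$$

*Step 3. The mapping $S$.* Enumerate the tasks and treat one in each round, starting from the empty list. Put $\beta_0=1/2$. In round $r$ we append a block of mass $\beta_r$ such that

$$\beta_r\le\tfrac12\beta_{r-1},\qquad6\beta_r\le h_{m_k},\quad\text{where }k\text{ is the last index of the block}. \tag{3.3}$$

Some indices $j$ will be declared *pinned*. Let $\sigma$ be the current list and $(j,c,n)$ the current task.

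(A) If $j$ is already pinned, append one pair $(a,0)$ with $a$ small enough for (3.3).

(B) If $j$ is not pinned and $(\sigma;j,c,n)$ is open, append a block $\tau_i$ satisfying (3.3). One exists by (3.2).

(C) Otherwise, there is $\rho>0$ such that no witness has mass at most $\rho$. Choose a rational $a\in(0,\rho/2]$ small enough for (3.3). Then choose an index $l_j$, not used before in (C), so large that $\|V_{j,c,l_j}\|_*\le\kappa a^2/8$. Append $(a,V_{j,c,l_j})$, put $c_j=c$, and declare $j$ pinned.

The choice of $a$ in (A) and (C) is possible because the new value $m_k$ depends only on $\sigma$.

Let $S$ be the mapping of the resulting infinite list. By (3.3),
$$3\sum_{k\ge l}a_k\le h_{m_l}\quad\text{for every }l\ge1 .$$
Every $m\ge1$ lies in some interval $m_{l-1}\le m<m_l$. Lemma 2.5 then shows that $S^m$ has Lipschitz constant at most $1+h_{m_l}\le1+h_m$. Thus $S$ has rate $h$, and (ii) follows from Lemma 2.4(iii).

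Let $J$ be the set of pinned indices. The blocks appended in (A) and (B) contribute zero to $\sum W_k$. By Lemma 2.4(ii), the fixed points of $S$ are therefore the points

$$x=\sum_ka_ke_k+st+\sum_{j\in J}|\xi_j(t)-c_j|\,z_{l_j},\qquad t\in K, \tag{3.4}$$

where $1-\kappa\le s\le1$. Choose $t\in K$ with $\xi_j(t)=c_j$ for all $j\in J$. The last sum then vanishes, and $x\in M$ by Lemma 2.3(i). This proves (i).

Conversely, if a point (3.4) lies in $M$, then Lemma 2.3(ii) gives $|\xi_j(t)-c_j|\le1/4$ for $j\in J$. Since $\xi_j(x)=s\,\xi_j(t)$, we obtain

$$|\xi_j(x)-c_j|<\tfrac13\qquad(x\in\operatorname{Fix}(S)\cap M,\ j\in J). \tag{3.5}$$

*Step 4. Almost sure failure.* Consider the run against $S$. Let $\mathcal G$ be the measurable set of $\omega$ for which every limit $\ell_j=\lim_n\xi_j(x_n)$ exists and $|\ell_j-c_j|<1/3$ for all $j\in J$. By (3.5), $\mathcal G$ contains every $\omega$ for which the outputs converge weakly to a solution. We claim that

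$$\mathbb P_j(\mathcal G)\le\tfrac23\quad\text{for all }j. \tag{3.6}$$

Suppose first that $j$ was pinned while treating $(\sigma;j,c_j,n)$, and that $\mathbb P_j(\mathcal G)>2/3$. Then for some $n'\ge n$,
$$\mathbb P_j\big(|\xi_j(x_{n'})-c_j|<\tfrac13\big)>\tfrac23 .$$
By (a), every sufficiently long initial segment $\sigma\tau$ of our list satisfies (3.1). By (3.3), the mass of $\tau$ is at most $2a\le\rho$. This contradicts the choice of $\rho$ in (C).

Suppose next that $j\notin J$. Then every task $(j,c,n)$ was treated by (B). By (3.1) and (b), for each $c$ and $n$ there is $n'\ge n$ with
$$\mathbb P_j\big(|\xi_j(x_{n'})-c|<\tfrac13\big)>\tfrac23-\frac{2^{-n}}{\mathbb P(I_j)} .$$
Intersecting with $\mathcal G$ and letting $n\to\infty$, we obtain
$$\mathbb P_j\big(\mathcal G\cap\{|\ell_j-c|\le\tfrac13\}\big)\ge\mathbb P_j(\mathcal G)-\tfrac13,\qquad c=0,1 .$$
The two events are disjoint. Adding the inequalities gives $\mathbb P_j(\mathcal G)\ge2\mathbb P_j(\mathcal G)-2/3$, which is (3.6).

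Thus $\mathcal G$ has relative measure at most $2/3$ in every dyadic interval. By the Lebesgue density theorem, $\mathbb P(\mathcal G)=0$. This proves (iii). □

We turn to the cases in which an algorithm exists.

**Theorem 3.2.** *Let $M$ be nonempty, closed, and convex. Let $g:H\to H$ be a contraction, and let $N\ge1$.*

(i) *For each positive null sequence $\{\alpha_n\}$, one deterministic algorithm converges strongly to the point (1.3) for all families that have $\Omega\ne\emptyset$ and a rate satisfying $h_n/\alpha_n\to0$.*

(ii) *If $M$ is boundedly compact, one deterministic algorithm does so for all asymptotically nonexpansive families with $\Omega\ne\emptyset$.*

*Proof.* Let $\theta<1$ be the Lipschitz constant of $g$. Both algorithms proceed in stages of finitely many queries. During a stage they repeat their latest output.

(i) We may assume that $\alpha_n\le1/2$. Put
$$T_n=\frac1{2N+1}\Big(P_M+\sum_{i=1}^N\big(S_i^n+S_i^{n+1}\big)\Big),\qquad\Phi_n=\alpha_ng+(1-\alpha_n)T_n .$$
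At stage $n$, output $\Phi_n^{\lceil n/\alpha_n\rceil}(0)$.

For large $n$, the map $\Phi_n$ is a contraction with constant $1-(1-\theta)\alpha_n/2$. Its fixed point $v_n$ satisfies
$$\|v_n-x^*\|\le\frac{2}{1-\theta}\|g(x^*)-x^*\| .$$
So the output differs from $v_n$ by $o(1)$, and it suffices to show that $v_n\to x^*$.

Each of the $2N+1$ maps $V$ averaged in $T_n$ satisfies $\|Vv_n-x^*\|\le(1+h_n)\|v_n-x^*\|$. Squaring and averaging gives
$$\frac1{2N+1}\sum_V\|v_n-Vv_n\|^2\le\frac{2\alpha_n}{1-\alpha_n}\langle g(v_n)-v_n,\,v_n-x^*\rangle+O(h_n). \tag{3.7}$$
Hence all these residuals tend to $0$, and
$$\|v_n-S_iv_n\|\le\|v_n-S_i^{n+1}v_n\|+(1+h_1)\|S_i^nv_n-v_n\|\longrightarrow0 .$$
By Lemma 2.1, every weak cluster point of $\{v_n\}$ lies in $\Omega$. So (1.3) gives
$$\limsup_n\langle g(x^*)-x^*,v_n-x^*\rangle\le0 .$$
Since $h_n/\alpha_n\to0$, inequality (3.7) also gives $\limsup_n\langle v_n-g(v_n),v_n-x^*\rangle\le0$. The conclusion follows from
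$$(1-\theta)\|v_n-x^*\|^2\le\langle v_n-g(v_n),v_n-x^*\rangle+\langle g(x^*)-x^*,v_n-x^*\rangle .$$

(ii) At stage $n$, query a finite $n^{-2}$-net in the compact set $\{x\in M:\|x\|\le n\}$. Let $D_n$ consist of the net points with $\max_i\|x-S_ix\|\le1/n$. If $D_n$ is empty, output $0$. Otherwise, let $Q_ny$ be a point of $D_n$ nearest to $y$, and output $(Q_ng)^n(0)$.

We first show that $Q_n\to P_\Omega$ uniformly for $y$ in a bounded set. For large $n$, the point $P_\Omega y$ has a net point within distance $n^{-2}$. Its residual is at most $(2+h_1)n^{-2}\le1/n$, so
$$\|y-Q_ny\|\le\|y-P_\Omega y\|+n^{-2}.$$
Thus the points $Q_ny$ stay in a compact subset of $M$. Their residuals tend to $0$, so $\operatorname{dist}(Q_ny,\Omega)\to0$ uniformly. For $z=P_\Omega Q_ny$, we then have, uniformly,
$$\|z-P_\Omega y\|^2\le\|y-z\|^2-\|y-P_\Omega y\|^2\longrightarrow0 .$$
This proves the uniform convergence.

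On the ball with center $x^*$ and radius $\varrho=\|x^*\|+1$, we now have
$$\|Q_ng(x)-x^*\|\le\theta\|x-x^*\|+\delta_n,\qquad\delta_n\to0 .$$
For large $n$ this ball is invariant under $Q_ng$. The output is therefore within $\theta^n\varrho+\delta_n/(1-\theta)$ of $x^*$. □

Theorems 3.1 and 3.2 combine into the following zero–one law.

**Theorem 3.3.** *Let $M\subset H$ be nonempty, closed, and convex, and let $\mathcal H$ be a set of rates. Assume that $N\ge2$, or that $N=1$ and $M$ has empty interior. Call a family $S_1,\dots,S_N:H\to H$ admissible if its members have a common rate in $\mathcal H$ and $\Omega\ne\emptyset$. The following are equivalent.*

(i) *$M$ is boundedly compact, or $\mathcal H$ is dominated.*

(ii) *For each contraction $g$, some deterministic algorithm converges strongly to the point (1.3) on every admissible family.*

(iii) *Some randomized algorithm, on every admissible family, converges weakly to a point of $\Omega$ for a set of $\omega$ that is not null.*

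*Proof.* Theorem 3.2 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Suppose that (i) fails.

If $N=1$, then $M$ equals its boundary, so Theorem 3.1 applies. Given an algorithm, take the sequence $\{\alpha_n\}$ supplied by that theorem. Since $\mathcal H$ is not dominated, it contains a rate with $h_n/\alpha_n\not\to0$. Hence (iii) fails.

If $N\ge2$, apply Lemma 2.2 to $M$, and let $\Pi=x_0+b_1^\perp$. The set $M\cap\Pi$ has empty interior and is not boundedly compact. Fix $S_2=P_\Pi$ and $S_i=I$ for $i>2$. Any algorithm then becomes an algorithm for the single mapping $S_1$ and the set $M\cap\Pi$, and the preceding case applies. □

*Example 3.4.* In $\ell^2$, a closed hyperplane and the positive cone have empty interior and are not boundedly compact. For these constraints, even one mapping requires a dominated class of rates. A finite-dimensional subspace or the Hilbert cube requires no information about the rate. The class of all summable rates is dominated by $\alpha_n=1/n$.

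**Corollary 3.5.** *Let $M$ and $N$ be as in Theorem 3.3, and suppose that $M$ is not boundedly compact. For any countable collection of deterministic algorithms, there is one asymptotically nonexpansive family with $\Omega\ne\emptyset$ on which none of them converges weakly to a point of $\Omega$.*

*Proof.* The class of all rates is not dominated, as $h_n=\sup_{k\ge n}\alpha_k$ shows. Partition $[0,1)$ into intervals of positive length, one for each algorithm. Apply Theorem 3.3 to the resulting randomized algorithm. □

For instance, fix the equilibrium problem, $F$, $f$, $\gamma$, and the initial point in (1.4), with $C=H$. Under the assumptions of Corollary 3.5, one family defeats this scheme for all computable choices of $\{\alpha_n\}$ and $\{\mu_n\}$ at once.

*Remark 3.6.* For $N=1$, Theorem 3.1 also covers some sets with interior, such as half-spaces in infinite dimensions. Its hypothesis on the boundary cannot simply be omitted, because for $M=H$ the Cesàro means converge weakly for every rate [10]. We have not classified the remaining sets with interior when $N=1$.

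## References

[1] R. Wangkeeree, U. Kamraksa, and R. Wangkeeree, "A general composite algorithms for solving general equilibrium problems and fixed point problems in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2011, Article ID 976412, 2011.

[2] K. Goebel and W. A. Kirk, "A fixed point theorem for asymptotically nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 35, pp. 171–174, 1972.

[3] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[4] Y. Yao and Y.-C. Liou, "Composite algorithms for minimization over the solutions of equilibrium problems and fixed point problems," *Abstract and Applied Analysis*, vol. 2010, Article ID 763506, 2010.

[5] J. Schu, "Weak and strong convergence to fixed points of asymptotically nonexpansive mappings," *Bulletin of the Australian Mathematical Society*, vol. 43, pp. 153–159, 1991.

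[6] T.-C. Lim and H.-K. Xu, "Fixed point theorems for asymptotically nonexpansive mappings," *Nonlinear Analysis*, vol. 22, pp. 1345–1355, 1994.

[7] T.-H. Kim and H.-K. Xu, "Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups," *Nonlinear Analysis*, vol. 64, pp. 1140–1152, 2006.

[8] G. Cai and C. S. Hu, "On strong convergence by the hybrid method for equilibrium and fixed point problems for an infinite family of asymptotically nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2009, Article ID 798319, 2009.

[9] J. Zhang and Y. Cui, "Iterative algorithms based on hybrid method and Cesàro mean of asymptotically nonexpansive mappings for equilibrium problems," *Fixed Point Theory and Applications*, vol. 2014, article 16, 2014.

[10] N. Hirano and W. Takahashi, "Nonlinear ergodic theorems for nonexpansive mappings in Hilbert spaces," *Kodai Mathematical Journal*, vol. 2, pp. 11–25, 1979.

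[11] H. Dehghan, "Approximating fixed points of asymptotically nonexpansive mappings in Banach spaces by metric projections," arXiv:1111.7107, 2011.

[12] E. Neumann, "Computational problems in metric fixed point theory and their Weihrauch degrees," *Logical Methods in Computer Science*, vol. 11, no. 4:20, pp. 1–44, 2015.

[13] Y. Shehu, "Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations," arXiv:2610.00295, 2026.

[14] A. B. Bakushinskii, "Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion," *USSR Computational Mathematics and Mathematical Physics*, vol. 24, no. 4, pp. 181–182, 1984.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

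[17] S. C. Kleene and E. L. Post, "The upper semi-lattice of degrees of recursive unsolvability," *Annals of Mathematics*, vol. 59, pp. 379–407, 1954.

[18] G. E. Sacks, *Degrees of Unsolvability*, Princeton University Press, 1963.

[19] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.
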